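# On the Limits of Value Monotonicity: A Square-Root Law for Dynamic Programming Problems with a Scalar State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Majumdar and Sundaram use monotonicity of the value function to pass from state-by-state information about the primitives of a dynamic program to information about its solution. We ask how many states must be inspected for this purpose. Take a scalar state, a fixed number $k\ge2$ of actions, rewards bounded by one, a non-decreasing value function, and a large effective horizon $H=1/(1-\delta)$. For $e^{-H}\le\varepsilon\le H^{-14}$, the worst-case number of inspections needed to determine the value at one state to within $\varepsilon$ is $\exp\Theta\big(\sqrt{H\ln(1/\varepsilon)}\big)$. The lower bound holds with continuous primitives and transition densities, even if states may be chosen adaptively and at random.

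## 1. Introduction

Comparative statics asks what the primitives of two problems reveal about the distance between their solutions. Dutta, Majumdar and Sundaram (1991; henceforth DMS) study this question for dynamic programs whose primitives are continuous in a parameter *at each fixed state*. They show by example that the value function can then be discontinuous in the parameter. Their Theorem 2 restores continuity when the value function is non-decreasing in the state and the transitions are atomless. It requires no common modulus of continuity in the state.

The natural improvement of that theorem is a quantitative one. One would like to examine the primitives at a moderate number of states, and conclude that every problem with a monotone value function and nearly the same primitives at those states has nearly the same value. With a scalar state this looks plausible, since a bounded monotone function crosses only a few levels. We determine how far such an improvement can go.

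Let the state be scalar, the rewards bounded by one, and the value function non-decreasing. Write $N(k,H,\varepsilon)$ for the worst-case number of states that must be inspected to find the value at a given state to within $\varepsilon$, with $k$ actions and discount factor $1-1/H$. The results fall into three groups.

**A) A lower bound.** No bound polynomial in $H$ and $1/\varepsilon$ exists. For fixed $k\ge2$, large $H$, and $e^{-H}\le\varepsilon\le H^{-14}$, the logarithm of $N$ is at least a constant times $\sqrt{H\ln(1/\varepsilon)}$ (Theorem 1). The examples satisfy all the hypotheses of Theorem 2 of DMS.

**B) A matching upper bound.** A deterministic procedure attains this order in the exponent, and yields a quantitative parametric continuity theorem (Theorem 2). If $\ln(1/\varepsilon)$ grows faster than $\ln H$ and more slowly than $H$, the two theorems give, for fixed $k$,
$$\sqrt2-o(1)\ \le\ \frac{\log_2N}{\sqrt{H\,\ln(1/\varepsilon)\,\log_2k}}\ \le\ 2+o(1).$$
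Without monotonicity the exponent is at least of order $H\ln(1/\varepsilon)$. Value monotonicity therefore replaces that order by its square root.

**C) The role of the hypotheses.** The number $N$ remains superpolynomial in $H$ at accuracy $\varepsilon=1$. It becomes polynomial if transitions are deterministic. With a two-dimensional state, the square root disappears (section 6).

Our lower bound concerns monotonicity of the *value function*. DMS also consider the stronger hypothesis of monotone *primitives*. Theorem 2 applies there, but we do not know whether it is sharp.

Several lines of earlier work bear on these results. Langen (1981), Müller (1997), and Kara and Yüksel (2020) give convergence theorems and perturbation bounds that compare primitives at every state. Kearns, Mansour and Ng (2002) show that, with no structure, planning from one state has a cost independent of the size of the state space and exponential in the horizon. The closest positive result is that of Halman et al. (2014). They approximate monotone scalar programs by binary search, at a cost polynomial in the horizon, the inverse accuracy, and the logarithm of the number of states. Theorem 1 shows that under value monotonicity no polynomial bound can be free of the resolution of the state space.

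Chow and Tsitsiklis (1989) and Belomestny (2026) obtain complexity bounds under Lipschitz assumptions. The latter also alternates several periods of look-ahead with storage on a grid, as we do. Weisz et al. (2021) and Weisz, Szepesvári and György (2021) prove lower bounds when the value function is linear in known features. Their hardness grows with the numbers of features and actions, whereas ours arises with one state variable and two actions.

We borrow three standard devices: graphs of polynomials as nearly disjoint sets (Nisan and Wigderson, 1994), averaging over a random instance (Yao, 1977), and two-round search of an ordered list (see, e.g., Brânzei and Li, 2021).

## 2. The Framework

Section 2.1 describes the problems. Section 2.2 states the question.

### 2.1 Dynamic Programming Problems

The state space is $S=\mathbb R$ and the action set is $A=\{0,\dots,k-1\}$, with $k\ge2$. The discount factor is $\delta\in(0,1)$. We write $H=1/(1-\delta)$ and $\lambda=\log_2k$.

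A *problem* consists of a continuous reward $r:S\times A\to[-1,1]$ and a weakly continuous law of motion $q(\cdot|s,a)$. Its value function $V$ is the unique bounded continuous solution of
$$V(s)=\max_{a\in A}\Big\{r(s,a)+\delta\int V(s')\,q(ds'|s,a)\Big\},$$
and $|V|\le H$. The following two conditions are those of DMS.

**Condition M:** *$V$ is non-decreasing.*

**Condition A:** *Every measure $q(\cdot|s,a)$ is atomless.*

### 2.2 Inspection Procedures

To *inspect* a state $s$ is to learn $r(s,a)$ and the entire measure $q(\cdot|s,a)$ for every $a$. A *procedure* is given $k,H,\varepsilon$ and an initial state $s_0$. It inspects states one after another and then announces a number. It may choose any real states, use all earlier answers, and randomize. Computation is free.

Let $N(k,H,\varepsilon)$ be the least $N$ for which some procedure making at most $N$ inspections has the following property. For every problem satisfying Condition M and every $s_0$, it announces a number within $\varepsilon$ of $V(s_0)$ with probability at least $2/3$. We seek the order of $\log N(k,H,\varepsilon)$.

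**Remark.** This number limits quantitative versions of parametric continuity. Suppose a deterministic rule inspects $N$ states of a problem satisfying Condition M. Suppose it guarantees that any other such problem with *identical* primitives at those states has a value within $\varepsilon$ at $s_0$. Announcing the value of any problem that satisfies Condition M and fits the answers gives a procedure. Hence $N\ge N(k,H,\varepsilon)$.

## 3. An Example

The example is built from combination locks. The decision maker types a guess, and only the correct key opens the continuation problem. Monotonicity is an obstacle to such a design: any guess ranked above the key must be at least as valuable as the key. We therefore send each partial guess to a random *cell* of the state space, in such a way that a wrong guess seldom shares a cell with the right one.

The key is hidden in one subproblem, and the continuation is a second subproblem. Each layer of locks thus doubles the work of an observer, while adding only the length of a key to the horizon.

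We first describe a finite cost-minimization problem. Appendix I places it on the real line.

### 3.1 Ports, Modules and Nodes

Fix integers $D,b\ge1$, and put $n=2^D$ and $K=k^b$. Let $L_j$ be the least integer with $K^{L_j}\ge2^{j+2}$, and put $L=L_D$. Choose a prime $p>\max(K,L)$, and set
$$\gamma=L/p,\qquad \beta=\delta(1-\gamma).$$

A *symbol* is a word of $b$ actions. We identify the symbols with $0,\dots,K-1$, and regard these also as elements of the field $\mathbb F_p$. Strings of symbols of equal length are ordered lexicographically, and $z|h$ denotes the first $h$ symbols of $z$. For a string $\sigma$ of length $h\le L$, let
$$f_\sigma(u)=\sigma_1u+\dots+\sigma_hu^h,\qquad u\in\mathbb F_p.$$
Distinct strings of equal length give polynomials that agree at no more than $L$ points.

A *port* is a pair $(\sigma,u)$ with $|\sigma|\le L$ and $u\in\mathbb F_p$. Its *type* is $(|\sigma|,u,f_\sigma(u))$. Ports of the same type are ordered by $\sigma$. Given a string $z$ of length $L$, the port $(\sigma,u)$ with $|\sigma|=h$ is *$z$-good* if
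$$f_\sigma(u)=f_{z|h}(u)\quad\text{and}\quad\sigma>z|h.$$
Within each type, the $z$-good ports form an upper set.

The problem depends on *secrets* $z_1,\dots,z_n$, each a string of length $L$. A *module* of height $j\in\{0,\dots,D\}$ is one of the consecutive blocks $I$ of $2^j$ integers into which $\{1,\dots,n\}$ divides. Put $z_I=z_{\max I}$. If $j\ge1$, let $I^-$ and $I^+$ be the left and right halves of $I$, so that $z_{I^+}=z_I$. The *key* of $I$ is
$$\kappa_I=z_{I^-}|L_j.$$
Each of $z_1,\dots,z_{n-1}$ supplies the key of exactly one module, and $z_n$ supplies none.

Set $t_0=0$ and $t_j=t_{j-1}+(b+1)L_j+1$. Each module has *nodes*. Each node $v$ has a *rank* $t(v)$ and is either *good* or *bad*.

* A module $I$ of height 0 has a node $[I,x]$ for each port $x$. Its rank is 0. It is good if $x$ is $z_I$-good.
* A module $I$ of height $j\ge1$ has nodes $[I,y,w,x]$. Here $x$ is any port, $y=(\sigma,u)$ is a port with $|\sigma|\le L_j$, and $w$ is a word of at most $b$ actions, empty if $|\sigma|=L_j$. The rank is $t_j-(b+1)|\sigma|-|w|$. The node is good if at least one of the following holds:

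  (G1) $y$ is $z_{I^-}$-good;

  (G2) $\sigma w$, read as a word of actions, is an initial segment of $\kappa_I$, and $x$ is $z_I$-good.

The *entrance* $e(I,x)$ is $[I,x]$ at height 0, and $[I,(\emptyset,0),\emptyset,x]$ otherwise. It has rank $t_j$. The port $(\emptyset,0)$ is never good, so
$$e(I,x)\text{ is good if and only if }x\text{ is }z_I\text{-good}.\tag{1}$$

### 3.2 Costs and Transitions

To *stop* is to move to a costless absorbing node $\partial$. At a node of height 0, every action costs 1 if the node is bad and 0 if it is good, and then stops. Actions at greater heights cost nothing.

A *jump* from $v$ to a node $v'$ of lower rank moves to $v'$ with probability $\beta^{t(v)-t(v')}/\delta\le1$, and otherwise stops. At $v=[I,y,w,x]$, of height $j$ and with $y=(\sigma,u)$, the transitions are as follows.

(a) If $|\sigma|<L_j$ and $|w|<b$, action $a$ jumps to $[I,y,wa,x]$.

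(b) If $|\sigma|<L_j$ and $|w|=b$, action 0 moves to $[I,(\sigma w,u'),\emptyset,x]$, with $u'$ uniform on $\mathbb F_p$. The other actions jump to $e(I^-,y)$.

(c) If $|\sigma|=L_j$, every action jumps to $e(I^-,y)$, with one exception: if $\sigma=\kappa_I$, action 0 jumps to $e(I^+,x)$.

Let $J$ be the least expected discounted cost.

**Lemma 1:** *$J(v)=0$ if $v$ is good, and $J(v)=\beta^{t(v)}$ if $v$ is bad.*

**Proof:** We use induction on the rank, the case of rank 0 being immediate. By the induction hypothesis, a jump from $v$ has total expected cost 0 if its target is good, and $\beta^{t(v)}$ if its target is bad.

In case (a), $v$ is good exactly when one of its $k$ targets is good. In case (c), by (1), $v$ is again good exactly when one of its targets is good. This settles both cases.

Consider case (b). If (G1) holds, the jump costs 0. If (G2) holds, every successor under action 0 satisfies (G2), so action 0 costs 0. If $v$ is bad, the jump costs $\beta^{t(v)}$, and no successor under action 0 satisfies (G2). Such a successor satisfies (G1) only if $\sigma w$ differs from the corresponding prefix of $z_{I^-}$ and their polynomials agree at $u'$. This has probability at most $\gamma$. Action 0 therefore costs at least $\delta(1-\gamma)\beta^{t(v)-1}=\beta^{t(v)}$. □

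### 3.3 Cells

The *cell* of $[I,x]$ is $(0,\text{type of }x)$. The cell of a node $[I,y,w,x]$ of height $j$ is $(j,\text{type of }y,w,\text{type of }x)$. Rank is constant on each cell. All modules of a given height use the same cells, so the number $C$ of cells satisfies
$$C\le2(D+1)K(L+1)^2p^4.\tag{2}$$

The nodes of one module in one cell form a *list*. It is ordered by $x$ at height 0, and lexicographically by $(y,x)$ otherwise. Neither the lists nor their orders depend on the secrets.

**Lemma 2:** *In every list, the bad nodes precede the good ones.*

**Proof:** At height 0 this was noted in section 3.1. Otherwise write $z=z_{I^-}$ and $y=(\sigma,u)$. The quantities $h=|\sigma|$, $u$, $f_\sigma(u)$ and $w$ are constant along the list.

If $f_\sigma(u)\ne f_{z|h}(u)$, then (G1) fails. So does (G2), because $\sigma\ne z|h$. All nodes of the list are then bad.

If $f_\sigma(u)=f_{z|h}(u)$, nodes with $\sigma<z|h$ are bad and nodes with $\sigma>z|h$ are good. Among nodes with $\sigma=z|h$, either none is good, or the good ones are those for which $x$ is $z_I$-good. □

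Finally, add two *sentinels* to each list. In a cell of rank $t$, the first sentinel is bad, comes first, and costs $\beta^t$. The second is good, comes last, and costs 0. Both stop under every action. Lemmas 1 and 2 continue to hold. Each list now has exactly one consecutive pair consisting of a bad node and a good node, which we call its *critical pair*.

## 4. The Lower Bound

The example yields the following estimate.

**Proposition 1:** *Suppose $2\varepsilon<\beta^{t_D}/C$. There are an initial state $s_0$ and a finite family of problems satisfying Conditions M and A with the following property. Any procedure that is within $\varepsilon$ of $V(s_0)$ with probability at least $2/3$ on each member needs at least $2^D/6$ inspections. The transitions in the family have densities and are continuous in total variation.*

**Proof:** See Appendices I and II. □

With the discrete metric on its parameter set, this family satisfies the continuity assumptions of DMS, jointly as well as separately.

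**Theorem 1:** *Fix $k\ge2$. As $H\to\infty$, uniformly over $e^{-H}\le\varepsilon\le H^{-14}$,*
$$\log_2N(k,H,\varepsilon)\ \ge\ (\sqrt2-o(1))\sqrt{\lambda H\ln(H^{-13}/\varepsilon)}.$$
*The bound remains valid if attention is confined to problems with transition densities.*

**Proof:** Put $E=\ln(H^{-13}/\varepsilon)$, so that $\ln H\le E\le H$. Fix $\xi\in(0,1)$. Take
$$b=\lfloor\log_kH\rfloor,\qquad D=\big\lfloor(1-\xi)\sqrt{2\lambda HE}\big\rfloor,$$
and, by Bertrand's postulate, a prime $p\in(H^2,2H^2]$. Then $K\le H$, $D=O(H)$, $b\to\infty$ and $b=o(D)$.

Since $L_j\le(j+2)/(b\lambda)+1$, we have $L=o(H)$. Hence $p>\max(K,L)$ for large $H$. Also $\gamma=o(1/H)$, so $\ln(1/\beta)=(1+o(1))/H$. Moreover,
$$t_D\le\Big(1+\frac1b\Big)\frac{D^2+5D}{2\lambda}+(b+2)D=(1+o(1))\frac{D^2}{2\lambda}.$$
For large $H$, therefore, $\beta^{t_D}\ge e^{-E}=\varepsilon H^{13}$. By (2), $C=O(H^{12})$, so $\beta^{t_D}/C>2\varepsilon$ for large $H$. Proposition 1 gives $\log_2N\ge D-3$. Since $\xi$ was arbitrary, the theorem follows. □

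## 5. The Upper Bound and Parametric Continuity

We now show that the example is essentially the worst case. Given two problems $(r,q)$ and $(r',q')$, define their distance at a state $s$ by
$$d(s)=\max_a\max\Big\{|r(s,a)-r'(s,a)|,\ \sup_y\big|q((-\infty,y]\,|s,a)-q'((-\infty,y]\,|s,a)\big|\Big\}.$$

**Theorem 2:** *Let $k\ge2$, $H>1$ and $0<\varepsilon\le1$. There is a deterministic procedure making at most*
$$(kH/\varepsilon)^{O(1)}\;2^{\,2\sqrt{\lambda H\ln(2H/\varepsilon)}}$$
*inspections, with an absolute constant in the $O(1)$, that has the following properties on any problem satisfying Condition M.*

*(i) It announces a number within $\varepsilon$ of $V(s_0)$.*

*(ii) Let $X$ be the set of states it inspects. If a second problem with the same $k$ and $\delta$ satisfies Condition M and has value function $V'$, then*
$$|V(s_0)-V'(s_0)|\le2\varepsilon+3H^2\max_{s\in X}d(s).$$

**Proof:** Set
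$$T=\lceil H\ln(2H/\varepsilon)\rceil,\qquad D=\lceil2\sqrt{\lambda T}+4\lambda\rceil,\qquad M=\lceil4HD^2/\varepsilon\rceil.$$
To prove both parts together, let $U:\mathbb R\to[-H,H]$ be any non-decreasing function such that
$$\Big|U(s)-\max_a\Big\{r(s,a)+\delta\int U\,dq(\cdot|s,a)\Big\}\Big|\le\theta\tag{3}$$
at every inspected state. The procedure will not depend on $U$ or $\theta$. We say that estimates on a finite set have *error $e$* if they differ from $U$ there by at most $e+\theta H$.

The procedure alternates two steps. The first looks ahead, at the price of a larger set of states.

**Lemma 3:** *Let $X_0$ be finite and nonempty, and let $\ell\ge0$ be an integer. With at most $Mk^\ell|X_0|$ inspections, one can find a set $X_\ell$ of at most $Mk^\ell|X_0|$ states such that estimates with error $e$ on $X_\ell$ yield estimates with error $\delta^\ell e+2H\ell/M$ on $X_0$.*

**Proof:** Let $\nu_0$ be counting measure on $X_0$. Given a measure $\nu_h$ on a finite set $X_h$, inspect $X_h$ and form
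$$\mu=\sum_{x\in X_h}\sum_a\nu_h(\{x\})\,q(\cdot|x,a).$$
Let $X_{h+1}$ consist of the quantiles $\min\{y:\mu((-\infty,y])\ge i/M\}$, for the positive integers $i<M\mu(\mathbb R)$. Each component of $\mathbb R\setminus X_{h+1}$ has $\mu$-mass at most $1/M$.

Let $\pi_{h+1}$ round upward to $X_{h+1}$, sending points above $\max X_{h+1}$ to that maximum. Let $\nu_{h+1}$ be the image of $\mu$ under $\pi_{h+1}$. The oscillations of $U$ on the closures of the components sum to at most $2H$. Hence
$$\int|U\circ\pi_{h+1}-U|\,d\mu\le2H/M.\tag{4}$$
The mass of $\nu_h$ is $k^h|X_0|$, so $|X_h|\le Mk^h|X_0|$. This gives both counts.

Given estimates $W_\ell$ on $X_\ell$, define recursively
$$W_h(x)=\max_a\Big\{r(x,a)+\delta\int W_{h+1}\circ\pi_{h+1}\,dq(\cdot|x,a)\Big\},\qquad x\in X_h.$$
Put $E_h=(|W_h-U|-\delta^{\ell-h}e-\theta H)^+$. By (3) and the identity $\theta+\delta\theta H=\theta H$,
$$E_h(x)\le\sum_a\int\big(E_{h+1}\circ\pi_{h+1}+|U\circ\pi_{h+1}-U|\big)\,dq(\cdot|x,a).$$
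Integrating and using (4) gives $\int E_h\,d\nu_h\le\int E_{h+1}\,d\nu_{h+1}+2H/M$. Since $E_\ell=0$ and $\nu_0$ is counting measure, $E_0\le2H\ell/M$ at every point of $X_0$. □

The second step shrinks the set of states, at the price of doing the remaining work twice.

**Lemma 4:** *Let $m$ be a positive integer. Suppose a subroutine gives estimates with error $e$ on any set of at most $Mm$ states. Then two calls to it give estimates with error $e+2H/M$ on any set of at most $Mm^2$ states.*

**Proof:** Sort the set and divide it into at most $Mm$ consecutive blocks of at most $m$ states each. Call the subroutine on the last states of the blocks. Truncate the estimates to $[-H,H]$ and take running maxima, obtaining $w_1\le w_2\le\cdots$. Since $U$ is non-decreasing, these still have error $e$. Put $w_0=-H$. On block $i$,
$$w_{i-1}-e-\theta H\le U\le w_i+e+\theta H.$$
If $w_i-w_{i-1}\le2H/M$, use $w_i$ throughout block $i$. At most $M$ blocks remain, and a second call covers them all. □

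Now put $m_j=\lceil4M2^{j/2}\rceil$ and $\ell_j=\lfloor j/(2\lambda)\rfloor$. We construct subroutines $P_j$ that give estimates with error $e_j$ on any set of at most $Mm_j$ states, using at most $N_j$ inspections.

The subroutine $P_0$ announces zero, so $e_0=H$ and $N_0=0$. For $j\ge1$, $P_j$ applies Lemma 3 with $\ell=\ell_j$. The resulting set has size at most
$$M^2m_j2^{j/2}\le8M^32^j\le Mm_{j-1}^2.$$
It can therefore be handled by Lemma 4, with two calls to $P_{j-1}$. Thus we may take
$$N_j=2N_{j-1}+8M^32^j,\qquad e_j=\delta^{\ell_j}e_{j-1}+2H(\ell_j+1)/M.$$

Our choice of $D$ gives $\sum_{j=1}^D\ell_j\ge D(D-4\lambda)/(4\lambda)\ge T$, while $\sum_{j=1}^D(\ell_j+1)\le D^2$. Consequently
$$e_D\le\delta^TH+2HD^2/M\le\varepsilon,\qquad N_D=8M^3D\,2^D.$$
The latter is within the stated bound. The procedure runs $P_D$ on $\{s_0\}$, and its announcement is within $\varepsilon+\theta H$ of $U(s_0)$.

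Taking $U=V$ and $\theta=0$ proves (i). For (ii), integration by parts and monotonicity give
$$\Big|\int V'\,dq(\cdot|s,a)-\int V'\,dq'(\cdot|s,a)\Big|\le2Hd(s).$$
Hence $U=V'$ satisfies (3) with $\theta=3H\max_Xd$. The same announcement is thus within $\varepsilon+3H^2\max_Xd$ of $V'(s_0)$. Together with (i), this proves (ii). □

Theorems 1 and 2 combine to give the square-root law.

**Corollary 3:** *Fix $k\ge2$. For large $H$ and $e^{-H}\le\varepsilon\le H^{-14}$,*
$$\log N(k,H,\varepsilon)=\Theta\big(\sqrt{H\ln(1/\varepsilon)}\big).$$
*If also $\ln H=o(\ln(1/\varepsilon))$ and $\ln(1/\varepsilon)=o(H)$, then $\log_2N/\sqrt{\lambda H\ln(1/\varepsilon)}$ lies between $\sqrt2-o(1)$ and $2+o(1)$.*

**Proof:** In the first range, $\ln(H^{-13}/\varepsilon)$ and $\ln(2H/\varepsilon)$ are both of order $\ln(1/\varepsilon)$. Also $\ln(1/\varepsilon)\le\sqrt{H\ln(1/\varepsilon)}$, which absorbs the polynomial factor in Theorem 2. In the second range, both logarithms are $(1+o(1))\ln(1/\varepsilon)$, and the polynomial factor is negligible. □

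**Remarks:** (i) Weak convergence to an atomless law on $\mathbb R$ implies uniform convergence of distribution functions. Since $X$ is finite, Theorem 2(ii) recovers the DMS conclusion that $V(s_0)$ is continuous in the parameter under Conditions M and A, for the problems of section 2.1 with a fixed discount factor.

(ii) Simulated transitions suffice. The empirical distribution function of $m$ independent draws is uniformly within $\zeta$ of the true one, except with probability at most $2e^{-2m\zeta^2}$ (Massart, 1990). Take $\zeta=\varepsilon/(2H^2)$ and $m=\lceil\ln(6kN_D)/(2\zeta^2)\rceil$, and use fresh empirical laws at each inspection. With probability at least $2/3$, $V$ satisfies (3) throughout with $\theta H\le\varepsilon$. The error is then at most $2\varepsilon$, and only the polynomial factor in the bound changes.

## 6. Illustrations

We close with three variations that show which features of the model matter.

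### 6.1 Fixed Accuracy

Small values of $\varepsilon$ are not essential for hardness. Put $H_0=H^{1/15}$, and take a problem $(r,q)$ with horizon $H_0$ and value function $V$. Slow it down: with probability $\alpha=(H_0-1)/(H-1)$ the state moves according to $q$, and otherwise it stays where it is.

With $\delta=1-1/H$, we have $\delta\alpha=(H_0-1)/H$ and $1-\delta+\delta\alpha=H_0/H$. Substitution in the Bellman equation shows that the new value function is $(H/H_0)V$. An inspection of the new problem can be simulated by one of the old. By Theorem 1, for fixed $k$ and large $H$,
$$N(k,H,1)\ \ge\ N(k,H_0,H_0^{-14})\ \ge\ 2^{H^{1/30}}.$$
The slowed problems satisfy Condition M, though not Condition A.

### 6.2 Deterministic Transitions

Under Condition M and deterministic transitions, the familiar rounding method of Ibarra and Kim (1975) applies. Let $T$ be as in section 5, and put $\eta=\varepsilon/(2T)$. Keep a list of pairs $(g,s)$, starting with $(0,s_0)$.

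At date $t$, extend each pair by each action, rounding $g+\delta^tr(s,a)$ down to a multiple of $\eta$. For each rounded value retain only the largest next state. By monotonicity, the maximum of $g+\delta^tV(s)$ over the list falls by between 0 and $\eta$ per period. The largest $g$ at date $T$ is therefore within $\varepsilon$ of $V(s_0)$.

This takes $O(HT^2/\varepsilon)$ inspections. Randomness in the transitions, which DMS use to obtain continuity, is thus necessary for our lower bound.

### 6.3 Two State Variables

Take the hidden-leaf example of Kearns, Mansour and Ng (2002). It is a $k$-ary tree of depth $T$ in which at most one leaf pays 1, all other rewards are zero, and leaves lead to an absorbing node. Place the nodes at consecutive integers, interpolate the primitives linearly, and extend them as constants. Let $r_0$ be the reward. The value function $V_0$ takes values in $[0,1]$ and is 1-Lipschitz.

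On $\mathbb R^2$ write $x=s_1-s_2$ and $y=s_1+s_2$. Let $x$ move as in the tree, and keep $y$ fixed. Put $\chi(y)=(1-|y|)^+$ and $\psi(y)=2\max(-1,\min(y,1))$. Let the reward be $[\chi(y)r_0(x,a)+(1-\delta)\psi(y)]/3$. Then
$$V=[\chi(y)V_0(x)+\psi(y)]/3.$$
On $|y|\le1$, raising $s_1$ or $s_2$ by $h$ raises $\psi$ by $2h$ and changes $\chi V_0$ by at most $2h$. On each side of this strip $V$ is constant. So $V$ is non-decreasing in both coordinates.

Start at the root with $y=0$, and suppose $\delta^T>6\varepsilon$. Let no leaf pay with probability $1/2$, and a uniformly chosen leaf pay otherwise. An inspection reveals at most two leaves, so $N$ inspections succeed with probability at most $1/2+N/k^T$. At least $k^T/6$ inspections are needed. For large $H$ and small $\varepsilon$, the exponent is again at least of order $H\ln(1/\varepsilon)$.

## Appendix I: Placing the Example on the Line

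### I.1 Windows

Number the cells $c=1,\dots,C$. For each cell $c$, take the modules $I$ of its height from left to right. Each receives a closed interval $W(c,I)$, called its *window*. The first window is $[2c,2c+1]$. The others are defined successively as follows.

If the list of $I$ in cell $c$ has $m$ nodes, including sentinels, divide its window into $2m-1$ equal closed intervals. These are alternately the *homes* of the nodes, in order, and the *gaps* between them.

To each gap attach $n$ *digits* from $\{1,\dots,4n\}$. Let $G_0$ be the gap itself. Divide $G_{i-1}$ into $4n$ equal closed intervals, and let $G_i$ be the one selected by the $i$-th digit. Call $G_n$ the *seam* of the gap. The window of the next module is the middle third of the seam between the critical pair.

The digits are indexed by the cell, the module, and the position of the gap in the list. This indexing does not depend on the secrets. A parameter $\varphi$ consists of all the secrets and all the digits. We restrict $z_n$ to the two strings $(0,\dots,0)$ and $(1,\dots,1)$. The parameter set is finite.

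A state *represents* a node if it lies in the home of that node, or between that home and an adjacent seam, endpoints included. The home of $\partial$ is $[0,1]$, and all $s\le1$ represent $\partial$. All $s\ge2C+1$ represent the last sentinel of the first list in cell $C$.

The remaining states form finitely many open intervals, called *bridges*. They are of three kinds:

1. the intervals $(2c-1,2c)$;
2. the interiors of seams that contain no window;
3. the interiors of the two outer thirds of a seam that contains a window.

Both endpoints of every bridge represent nodes.

### I.2 The Primitives

Let $c(v)$ be the number of the cell of $v$, with $c(\partial)=0$. Let $g(v,a)$ and $P(v'|v,a)$ be the costs and transition probabilities of section 3. Define
$$U(v)=\frac{c(v)-J(v)}C,\qquad \rho(v,a)=\frac{c(v)-g(v,a)-\delta\sum_{v'}P(v'|v,a)c(v')}C,$$
$$\Delta(v,a)=U(v)-\rho(v,a)-\delta\sum_{v'}P(v'|v,a)U(v').$$
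Then $0\le U\le1$ and $|\rho|\le1$. The Bellman equation for $J$ says that $\min_a\Delta(v,a)=0$. Let $q(\cdot|v,a)$ be the mixture, with weights $P(v'|v,a)$, of the uniform distributions on the homes of the nodes $v'$.

At a state representing $v$, give $U,\rho,\Delta,q$ their values at $v$. Interpolate all four linearly across each bridge. Finally, set
$$r(s,a)=\rho(s,a)+\min_{a'}\Delta(s,a').$$
At states representing nodes, $r=\rho$. The reward is continuous. The transitions have densities and are continuous in total variation. By linearity, at every state,
$$r(s,a)+\delta\int U\,dq(\cdot|s,a)=U(s)-\Delta(s,a)+\min_{a'}\Delta(s,a').$$
Maximizing over $a$ shows that $V=U$. The identity also gives $r\le U\le1$, while $r\ge\rho\ge-1$.

To verify Condition M, it suffices to check that $U$ does not fall across any bridge. For the first kind, $U$ lies in $[(c-1)/C,c/C]$ on cell $c$, and $U(\partial)=0$. For the second kind, use Lemmas 1 and 2. A bridge of the third kind joins two bad nodes, or two good nodes, of the same cell, so $U$ is constant on it.

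Let $x_0$ be the port whose string is the single symbol 1 and whose field element is 0. Let $s_0$ be the midpoint of the home of $e(\{1,\dots,n\},x_0)$. This state does not depend on $\varphi$, because there is only one module of height $D$. Since $f_\sigma(0)=0$ for every $\sigma$, the port $x_0$ is $z_n$-good exactly when $z_n=(0,\dots,0)$. By (1) and Lemma 1, $V(s_0)$ takes one of two values according to $z_n$, and these differ by $\beta^{t_D}/C$.

## Appendix II: Proof of Proposition 1

Draw all secrets and digits independently and uniformly from their allowed values. By averaging over the procedure's own randomization, it suffices to bound the probability of success of a deterministic procedure making $N$ inspections. We disclose additional information to the procedure, and show that on average it acquires fewer than two secrets per inspection.

For $0\le i\le n$, let $\mathcal D_i$ consist of:

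* the secrets $z_1,\dots,z_i$;
* the first $i$ digits of every gap;
* all digits of the gaps of every module $I$ with $\max I\le i$.

Thus $\mathcal D_n$ determines $\varphi$.

**Step 1: What $\mathcal D_i$ determines.** Whether a node of $I$ is good depends only on secrets with indices in $I$. Hence $\mathcal D_i$ determines the critical pairs and seams of all modules with $\max I\le i$. It follows that $\mathcal D_i$ determines the windows and homes of all modules with $\min I\le i+1$.

For $i<n$, call the modules containing $i+1$ *current*. There is one at each height. Consider a state outside all the windows of current modules. It represents a node or lies on a bridge between two nodes. Each node involved is $\partial$, a sentinel, or a node of a module with $\max I\le i$. The first two kinds stop. Nodes of the third kind lead only to $\partial$, to their own module, or to its halves. The primitives at such a state are therefore determined by $\mathcal D_i$.

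**Step 2: The disclosure rule.** Keep a counter $i$, initially zero, such that $\mathcal D_i$ has been disclosed. Once the counter reaches $n$, it stays there. Suppose $i<n$ and the procedure inspects $s$.

If $s$ is outside the current windows, raise the counter to $i+1$.

Otherwise $s$ lies in a window of a current module $I$, of height $j$ say. If $s$ is in a home, let $v=v'$ be its node. If not, let $G$ be the gap containing $s$, and let $v,v'$ be the two adjacent nodes. Consider two events:

(E1) $s$ is not in a home of this window, and $s\in G_{i+1}$.

(E2) $j\ge1$, $i+1\in I^-$, and one of $v,v'$ has the form $[I,(\kappa_I,u),\emptyset,x]$.

Disclose which of them occurred. If (E1) occurred, raise the counter to $n$. If only (E2) occurred, raise it to $\max I^-$. If neither occurred, raise it to $i+1$.

The information disclosed always determines the answer to the inspection. This is clear after (E1). If (E1) fails, $s$ represents $v$ or $v'$, and $\mathcal D_{i+1}$ tells which. If $j=0$, then $I=\{i+1\}$, and the cost at this node is now known. If $j\ge1$, the transitions lead to known homes in $I$, in $I^-$, or at $\partial$, apart from the exception in rule (c). When $\max I^-\le i$, or when (E2) has occurred, both $\kappa_I$ and the homes of $I^+$ are known. In the remaining case, the failure of (E2) rules out the exception.

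By induction, the procedure's choices and its announcement are functions of the disclosed history.

**Step 3: The speed of the counter.** Fix a disclosed history with counter $i<n$. It specifies the variables in $\mathcal D_i$. In addition, each past failure of (E2) excludes at most two values of a single key. These are restrictions on individual independent variables. Conditionally on the history, therefore, the undisclosed digits are uniform, $z_n$ is uniform on its two values, and each undisclosed key is uniform on the values not yet excluded.

A point belongs to at most two of the $4n$ possible intervals $G_{i+1}$. So (E1) has conditional probability at most $1/(2n)$.

The key $\kappa_I$ is tested only while $i+1\in I^-$. Every inspection raises the counter, so there are at most $2^{j-1}$ such tests. They exclude at most $2^j$ of the $K^{L_j}\ge2^{j+2}$ possible keys. Hence (E2) has conditional probability at most $2/(3\cdot2^j)$. On its own it raises the counter by at most $2^{j-1}$.

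The conditional expected increase in the counter is thus at most
$$1+n\cdot\frac1{2n}+2^{j-1}\cdot\frac2{3\cdot2^j}<2.$$

**Step 4: Conclusion.** By Markov's inequality, the counter equals $n$ after $N$ inspections with probability at most $2N/n$. Otherwise the two values of $z_n$ remain equally likely. The corresponding values of $V(s_0)$ differ by more than $2\varepsilon$, so the announcement is then within $\varepsilon$ with conditional probability at most $1/2$.

The overall probability of success is therefore at most $1/2+N/n$. For this to reach $2/3$, we need $N\ge n/6=2^D/6$. □
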